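# Performance Bounds for the Random Replacement Policy under Arbitrarily Correlated Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

The miss probability of a cache using Random replacement is known exactly when requests are independent and identically distributed. We prove that the same formula controls every request sequence. For unit-size objects, and requests that do not depend on the eviction draws, the long-run miss ratio is at most **twice** that of independent requests with the same popularity. The constant 2 is optimal for every cache size. For Poisson requests whose rates vary arbitrarily in time, the constant is 1.

Both bounds come from a Euclidean structure in which each request acts on the law of the cache as an orthogonal projection. A related symmetry shows that, from a cache filled with objects that are never requested, a sequence and its reversal produce the same distribution of misses.

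For Zipf popularity with exponent $\alpha>1$, we find the exact large-cache asymptotics of the worst case over all correlations. For two Random caches in tandem, fed by independent requests from a finite catalogue, the true miss probability of the second cache is between $1/4$ and $2$ times the value obtained by treating its input as independent. This holds for all cache sizes and popularities.

**Keywords:** Cache Replacement Policies, Correlated Requests, Networks of Caches, Variational Principles

## 1. Introduction

The Random policy (RND) keeps no record of past requests, which makes it attractive for caches working at line rate. Its analysis rests on the Independent Reference Model (IRM), in which requests are drawn independently from a popularity distribution $q$. Gelenbe [8] computed the resulting miss probability $M_C(q)$ for a cache of size $C$. Gallo, Kauffmann, Muscariello, Simonian and Tanguy [7] obtained its asymptotics for Zipf popularity, and argued that RND is a reasonable substitute for the Least Recently Used (LRU) policy.

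Independence enters their argument twice. User requests are assumed independent, and the case of correlated requests is left open in [7]. The misses that one cache forwards to the next are also treated as independent; this is their assumption **(H)**, which they support by simulation. For LRU and First-In-First-Out (FIFO), ignoring correlations can underestimate the miss ratio by a factor $C+1$. How large can the error be for RND?

Our main result, Theorem 3.4, answers this question. For any sequence of $T$ requests with empirical popularity $q$, chosen independently of the eviction draws,
$$\mathbb E[\text{number of misses}]\le 2\,T\,M_C(q)+2CH_C ,$$
where $H_C$ is the $C$-th harmonic number. No stationarity, mixing or large-cache limit is needed, and the factor 2 is attained for every $C$.

The proof identifies RND with the method of successive orthogonal projections, and Gelenbe's formula with the residual of a least-squares problem. The same structure gives the following results.

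- From a cache filled with never-requested objects, reversing the request sequence leaves the law of the number of misses unchanged (Theorem 3.5).
- For Poisson requests with varying, possibly random, rates, the long-run miss ratio never exceeds the IRM value (Theorem 3.7).
- For finite reversible Markov sources, the miss ratio is the minimum of a Dirichlet energy (Theorem 3.8).
- For Zipf popularity with $\alpha>1$ and large $C$, the worst correlations multiply the asymptotic formula of [7] by exactly $\Gamma(2-1/\alpha)^{-\alpha}$ (Proposition 3.10). The worst cases of LRU and FIFO are strictly larger (Proposition 3.11).

A second contribution concerns assumption (H). At any RND node of a line or a tree, the IRM formula applied to the true input popularity underestimates the miss ratio by a factor of at most 2 (Corollary 5.1). For a tandem of two RND caches with IRM input and a finite catalogue, it also overestimates it by a factor of at most 4 (Theorem 5.2).

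Section 2 discusses earlier work. Section 3 treats a single cache, and Section 4 evaluates the resulting constants. Section 5 turns to networks and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Related Work

Rigorous results on correlated requests mostly concern LRU. Jelenković and Radovanović [10] showed that the Zipf asymptotics of [9] survive semi-Markov modulation; Proposition 3.9 is a counterpart for RND. Limit theorems also exist for independent stationary request processes [11] and for shot-noise traffic [14]. The folk theorem that positive correlations reduce the miss rate is examined by Vanichpun [17]. Theorems 3.7 and 3.8 prove two versions of it for RND, at every cache size.

For RND, characteristic-time approximations were proposed for the IRM in [6], and for renewal traffic and networks in [13]. The associated timer-based networks are solved in [3]. The trace-driven estimators of [2, 18] rely on the idea that an object survives $k$ misses with probability $(1-1/C)^k$; Appendix B uses a martingale form of that idea. These works do not give error bounds for a RND cache of finite capacity.

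Competitive analysis does cover all sequences [15], but its bounds lose either a factor of order $C$ or part of the cache size. The closest work technically is that of Reineke and Salinger [16]. They prove that editing one request changes the expected number of RND misses by at most $C+1$, using the harmonic-number distance $D$ below as a transportation cost. We use that distance as an energy, and the exact symmetric identity (4) is the new ingredient.

The concavity of $M_C$, which follows from Lemma 3.3, is the Marcus–Lopes inequality [12]. Brändén [4] gives a different representation of the same ratio of symmetric functions, by series-parallel networks. Once the projections are identified, the completion of squares in Theorem 3.4 is in the spirit of the worst-case analysis of gradient descent [5].

## 3. Single cache model

### 3.1 Basic results

Objects have unit size and form a countable set. We include infinitely many objects that are never requested, to represent stale content. A *state* is a set $S$ of $C$ objects. A request for $r\in S$ changes nothing. A request for $r\notin S$ is a *miss*, and $r$ replaces a uniformly chosen element of $S$. Let $P_r$ be the corresponding transition matrix.

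The initial state is arbitrary unless specified. **Requests are always assumed independent of the cache's own eviction draws.** We write $F_T$ for the number of misses up to time $T$.

A *measure* is a summable signed measure on states. Put $m_r(\mu)=\mu\{S:r\notin S\}$. For a summable vector $w\ge0$, define
$$G_w(k)=\sum_{|S|=k}\prod_{j\in S}w_j,\qquad \pi_w(S)=\frac{\prod_{j\in S}w_j}{G_w(C)},\qquad M_C(w)=(C+1)\frac{G_w(C+1)}{G_w(C)}.\tag{1}$$
If $w$ has fewer than $C$ positive entries, let $M_C(w)=0$ and let $\pi_w$ be a point mass on a state containing its support. Detailed balance and direct summation give
$$\sum_r w_r(\pi_wP_r-\pi_w)=0,\qquad \sum_r w_r\,m_r(\pi_w)=M_C(w).\tag{2}$$
Thus $M_C(q)$ is the IRM miss probability ([8], [7, Lemma 3.1]). Note that $M_C(tw)=tM_C(w)$.

For two states let $d=|S\setminus S'|=|S'\setminus S|$. With $H_d=1+\dots+1/d$ and $H_0=0$, define the bounded symmetric kernels
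$$D(S,S')=CH_d,\qquad K_r(S,S')=\frac{C+1}{d+1}\,\mathbf 1\{r\notin S\cup S'\}.\tag{3}$$
We extend them bilinearly to measures. We abbreviate $D(\mu)=D(\mu,\mu)$, $K_r(\mu)=K_r(\mu,\mu)$ and $K_w=\sum_r w_rK_r$.

**Lemma 3.1.** *For every measure $\mu$ and every measure $\nu$ of mass one,*
$$K_r(\mu,\nu)=m_r(\mu)+D(\mu P_r-\mu,\nu).\tag{4}$$
*The form $K_r$ is positive semidefinite. The form $-D$ is positive semidefinite on measures of mass zero.*

*Proof.* It suffices to check (4) for point masses at $S$ and $S'$. If $r\in S$, both sides vanish.

If $r\in S'\setminus S$, the distance $d$ decreases by one with probability $d/C$ and is otherwise unchanged. The right side is $1-\frac dC\cdot\frac Cd=0$.

If $r\notin S\cup S'$, the distance increases by one with probability $(C-d)/C$ and is otherwise unchanged. The right side is $1+\frac{C-d}{d+1}=\frac{C+1}{d+1}$.

For $0<x<1$, the expansion
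$$x^{d}=x^C\sum_{B}(x^{-1}-1)^{|B|}\,\mathbf 1\{B\subset S\}\mathbf 1\{B\subset S'\}$$
shows that $x^d$ is a positive semidefinite kernel. The last two claims follow from $\frac1{d+1}=\int_0^1x^d\,dx$ and $H_d=\int_0^1\frac{1-x^d}{1-x}\,dx$. ∎

On measures of mass zero we therefore have a semi-inner product $\langle\xi,\eta\rangle=-D(\xi,\eta)$, with seminorm $\|\cdot\|$. Let $L_r$ be the affine space of measures of mass one supported on states containing $r$. The next lemma says that $P_r$ is the orthogonal projection onto $L_r$.

**Lemma 3.2.** *Let $\mu$ have mass one, let $z\in L_r$, and let $\xi$ have mass zero. Then*
$$K_r(\mu)=\|\mu-\mu P_r\|^2=\|\mu-z\|^2-\|\mu P_r-z\|^2,\tag{5}$$
$$K_r(\mu)=2m_r(\mu)+D(\mu P_r)-D(\mu),\tag{6}$$
$$K_r(\xi)\le\|\xi\|^2.\tag{7}$$

*Proof.* Since $K_r(\mu,z)=0$, identity (4) gives
$$D(\mu-\mu P_r,z)=m_r(\mu)\qquad\text{for all }z\in L_r.\tag{8}$$
Hence $\mu-\mu P_r$ is orthogonal to differences of elements of $L_r$. As $\mu P_r\in L_r$, the second equality in (5) follows.

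By (4) and (8),
$$D(\mu P_r-\mu,\mu)=K_r(\mu)-m_r(\mu),\qquad D(\mu P_r-\mu,\mu P_r)=-m_r(\mu).$$
The difference of these equations is the first equality in (5). Their sum is (6).

Subtracting two instances of (4) gives $K_r(\xi,\eta)=\langle\xi-\xi P_r,\eta\rangle$ for $\eta$ of mass zero. The left side vanishes for $\eta=\xi P_r$. Therefore $K_r(\xi)=\|\xi\|^2-\|\xi P_r\|^2$, which proves (7). ∎

**Lemma 3.3.** *The IRM miss probability is a least-squares residual:*
$$M_C(w)=K_w(\pi_w)=\min_{\nu}K_w(\nu)=\min_\nu\sum_r w_r\operatorname{dist}(\nu,L_r)^2,\tag{9}$$
*where $\nu$ ranges over measures of mass one. In particular, $M_C$ is nondecreasing and concave in $w$.*

*Proof.* By (2) and (4), $K_w(\pi_w,\nu)=M_C(w)$ for every $\nu$ of mass one. Hence $K_w(\nu)=M_C(w)+K_w(\nu-\pi_w)$, and the last term is nonnegative. The final equality in (9) is (5). ∎

### 3.2 Arbitrary request sequences

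An infinite sequence *has frequencies* $q$, where $\sum_rq_r=1$, if the proportion of requests for each $r$ tends to $q_r$.

**Theorem 3.4.** *Consider any deterministic or random request sequence of finite expected length. Let $w_r$ be the expected number of requests for $r$, and let $F$ be the number of misses. Then*
$$\mathbb E F\le 2M_C(w)+2CH_C .\tag{10}$$
*For every stationary request process with marginal $q$, and for every sequence with frequencies $q$,*
$$\limsup_{T\to\infty}\ \mathbb EF_T/T\le 2M_C(q).\tag{11}$$
*For each $C$, the cyclic sequence on $C+1$ objects attains equality in (11).*

*Proof.* Condition on the sequence $R_1,\dots,R_T$. Let $\mu_t=\mu_{t-1}P_{R_t}$ be the law of the cache, and let $n=\sum_t m_{R_t}(\mu_{t-1})$ be the expected number of misses. Fix any probability measure $\pi$. Identities (4) and (6) telescope to
$$\sum_tK_{R_t}(\mu_{t-1},\pi)=n+D(\mu_T-\mu_0,\pi),\qquad \sum_tK_{R_t}(\mu_{t-1})=2n+D(\mu_T)-D(\mu_0).$$
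Expanding $K_{R_t}(\mu_{t-1}-2\pi)$ and summing yields
$$n=2\sum_tK_{R_t}(\pi)-\frac12\sum_tK_{R_t}(\mu_{t-1}-2\pi)+\Delta,\tag{12}$$
where
$$\Delta=\tfrac12\big(D(\mu_T)-D(\mu_0)\big)+2D(\mu_0-\mu_T,\pi).$$
Since $\|\mu_T-\pi\|^2\ge0$, we have $D(\mu_T)\le2D(\mu_T,\pi)$. Therefore
$$\Delta\le2D(\mu_0,\pi)\le2CH_C.\tag{13}$$
The second sum in (12) is nonnegative, so $n\le2\sum_tK_{R_t}(\pi)+2CH_C$.

Taking $\pi=\pi_w$ and averaging over the sequence gives (10), by Lemma 3.3. The stationary case of (11) is (10) with $w=Tq$. For a sequence with frequencies $q$, take $\pi=\pi_q$. The empirical frequencies converge in $\ell^1$ by Scheffé's lemma, and $0\le K_r(\pi)\le C+1$, so (11) follows.

For uniform $q$ on $C+1$ objects, $M_C(q)=1/(C+1)$. On the cyclic sequence, once the stale objects have left, the times between misses are independent and uniform on $\{1,\dots,C\}$. The miss ratio is thus $2/(C+1)$. ∎

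If the cache starts empty and fills its free slots first, the bound (10) increases by at most $C$.

The symmetry behind (4) extends from the mean to the whole distribution. Call a state *cold* if none of its objects is ever requested. Write $\bar\sigma$ for the reversal of a finite sequence $\sigma$.

**Theorem 3.5.** *From a cold state, the numbers of misses on $\sigma$ and on $\bar\sigma$ have the same distribution.*

*Proof.* Fix $0<y\le1$. Let $Q_r$ be $P_r$ with the rows $S\not\ni r$ multiplied by $y$. Define $B(S,S')=b(d)$, where
$$b(0)=1,\qquad b(d)=\frac{y\,d\,b(d-1)}{C-y(C-d)}>0\quad(1\le d\le C).$$
If $r\in S$, then $(Q_rB)(S,S')=b(d)$. If $r\in S'\setminus S$, then
$$(Q_rB)(S,S')=y\Big[\tfrac dC\,b(d-1)+\big(1-\tfrac dC\big)b(d)\Big]=b(d).$$
If $r\notin S\cup S'$, this entry depends on $d$ only. Hence $Q_rB$ is symmetric, that is, $Q_rB=BQ_r^{\top}$.

Let $Q_\sigma$ be the product of the $Q_r$ along $\sigma$. Iteration gives $Q_\sigma B=(Q_{\bar\sigma}B)^\top$. Evaluate both sides at a pair of disjoint cold states. A cache started from one of them stays disjoint from the other, so
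$$b(C)\,\mathbb E\,y^{F(\sigma)}=b(C)\,\mathbb E\,y^{F(\bar\sigma)}.$$
The two generating functions agree on $(0,1]$, so the distributions are equal. ∎

**Proposition 3.6.** *On any finite sequence, changing the initial state changes the expected number of misses by at most $CH_C$. Inserting a request never decreases that number.*

*Proof.* Let $n_\sigma(\mu)$ be the expected number of misses on $\sigma$ from the law $\mu$. By (4) and the symmetry of $K_r$,
$$m_r(\mu)+D(\mu P_r,\nu)=m_r(\nu)+D(\mu,\nu P_r).$$
Induction on the length of $\sigma$ gives
$$n_\sigma(\mu)+D(\mu P_\sigma,\nu)=n_{\bar\sigma}(\nu)+D(\mu,\nu P_{\bar\sigma}).$$
Let $\nu$ be a point mass on a state disjoint from all the finitely many objects involved, and put $\nu'=\nu P_{\bar\sigma}$. Then $D(\mu P_\sigma,\nu)=CH_C$. So $n_\sigma(\mu)$ equals $D(\mu,\nu')$ plus a term independent of $\mu$, which proves the first claim.

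Now insert $r$ between a prefix that leads to the law $\mu$ and the suffix $\sigma$. The expected number of misses changes by
$$m_r(\mu)+D(\mu P_r-\mu,\nu')=K_r(\mu,\nu').$$
This lies in $[0,C+1]$ by (3). ∎

### 3.3 Time-varying popularity and Markov requests

Suppose that, conditionally on a possibly random intensity $\lambda(t)=(\lambda_r(t))_r$, the objects are requested according to independent Poisson processes with rates $\lambda_r(t)$. This covers Markov-modulated, ON–OFF and shot-noise traffic. The rates of different objects may be correlated in any way.

**Theorem 3.7.** *If $w=\mathbb E\int_0^T\lambda(t)\,dt$ is summable, then*
$$\mathbb E\int_0^TM_C(\lambda(t))\,dt-\tfrac12CH_C\ \le\ \mathbb EF_T\ \le\ M_C(w)+2CH_C.\tag{14}$$

*Proof.* Condition on $\lambda$. The law of the cache solves $\mu_t'=\sum_r\lambda_r(t)(\mu_tP_r-\mu_t)$, and the expected number of misses is $n=\int_0^T\sum_r\lambda_r(t)m_r(\mu_t)\,dt$. With $\pi=\pi_w$, identity (4) gives
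$$\int_0^TK_{\lambda(t)}(\mu_t,\pi)\,dt=n+D(\mu_T-\mu_0,\pi),$$
$$\int_0^TK_{\lambda(t)}(\mu_t)\,dt=n+\tfrac12\big(D(\mu_T)-D(\mu_0)\big).\tag{15}$$
The lower bound follows from (15) and Lemma 3.3. Expanding a square gives
$$n=\int_0^TK_{\lambda(t)}(\pi)\,dt-\int_0^TK_{\lambda(t)}(\mu_t-\pi)\,dt+\Delta,$$
with $\Delta$ as in (12). The first integral has expectation $M_C(w)$, the second is nonnegative, and (13) applies. ∎

We next consider requests $R_t=f(X_t)$, where $(X_t)$ is a stationary irreducible Markov chain on a finite set. Let $q$ be the law of $R_0$. Call a map $z$ *admissible* if $z(\omega)\in L_{f(\omega)}$ for each state $\omega$ of the chain, and put
$$\mathcal E(z)=\tfrac12\,\mathbb E\|z(X_1)-z(X_0)\|^2.$$
For real $h$, similarly put $\mathcal E(h)=\frac12\mathbb E(h(X_1)-h(X_0))^2$.

**Theorem 3.8.** *The limit $m=\lim_T\mathbb EF_T/T$ exists and has the following properties.*

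*(i) If $\operatorname{Var}\big(\mathbb E[h(X_0)\mid R_0]\big)\le c\,\mathcal E(h)$ for all real $h$, then $M_C(q)\le c\,m$.*

*(ii) If the chain is reversible, then $m$ is the minimum of $\mathcal E(z)$ over admissible $z$. Moreover,*
$$(1-\beta_2)M_C(q)\le m\le(1-\beta_{\min})M_C(q),$$
*where $\beta_2$ and $\beta_{\min}$ are the second largest and the smallest eigenvalues of the chain.*

*Proof.* Restrict the cache to a finite set of objects containing the range of $f$, and take a stationary law of the finite chain $(X_t,S_t)$. By Proposition 3.6, its miss probability equals $\lim_T\mathbb EF_T/T$ for every initial state.

Let $x(\omega)$ be the law of $S_t$ given $X_t=\omega$. The map $x$ is admissible. Write $x_t=x(X_t)$ and $z_t=z(X_t)$. Stationarity gives
$$m=\mathbb E\,m_{R_1}(x_0),\qquad \mathbb E[x_0P_{R_1}\mid X_1]=x_1.$$
By (8), for every admissible $z$,
$$m=\mathbb E\,D(x_0-x_1,z_1).\tag{16}$$
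Taking $z=x$ and using $\mathbb ED(x_0)=\mathbb ED(x_1)$, we obtain $m=\mathcal E(x)$.

(i) Let $\nu=\mathbb Ex_0$ and $\bar x_r=\mathbb E[x_0\mid R_0=r]\in L_r$. Apply Lemma 3.3, then (5), then the hypothesis to each coordinate of $x-\nu$ in an orthonormal basis:
$$M_C(q)\le\sum_rq_rK_r(\nu)\le\sum_rq_r\|\nu-\bar x_r\|^2\le c\,\mathcal E(x)=c\,m.$$

(ii) By reversibility, (16) also holds with the indices 0 and 1 exchanged. Averaging the two versions gives $m=\frac12\mathbb E\langle x_1-x_0,z_1-z_0\rangle$. Hence $\mathcal E(z)=m+\mathcal E(z-x)\ge m$, with equality at $z=x$.

The lower spectral bound is (i) together with the Poincaré inequality. For the upper bound take $z(\omega)=\pi_qP_{f(\omega)}$. By (5) and (9),
$$\mathcal E(z)\le(1-\beta_{\min})\,\mathbb E\|z_0-\pi_q\|^2=(1-\beta_{\min})M_C(q).\qquad∎$$

In particular, a reversible source with nonnegative spectrum never has a larger miss ratio than the IRM.

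### 3.4 Large cache estimates

Let $q_r=A/r^\alpha$ for $r\ge1$, with $\alpha>1$. Proposition 3.9 of [7] states that, as $C\to\infty$,
$$M_C(q)\sim\rho_\alpha\,Cq_C,\qquad\rho_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^\alpha.\tag{17}$$
This estimate survives modulation among finitely many popularity profiles, however slowly the modulation mixes.

**Proposition 3.9** (proof in Appendix A). *In the setting of Theorem 3.7, let $\lambda(t)$ be a stationary ergodic process that does not depend on $C$, takes finitely many values, and has mean $q$. Then both $\liminf_T\mathbb EF_T/T$ and $\limsup_T\mathbb EF_T/T$ are asymptotic to $\rho_\alpha Cq_C$ as $C\to\infty$.*

To describe the worst correlations, let $W(C)$ be the supremum of $\limsup_T\mathbb EF_T/T$ over all sequences with frequencies $q$.

**Proposition 3.10** (proof in Appendix B). *Let*
$$\omega_\alpha=\Big(\frac{\Gamma(1/\alpha)}{\alpha-1}\Big)^\alpha=\frac{\rho_\alpha}{\Gamma(2-1/\alpha)^{\alpha}}.$$
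*Then $W(C)\le\omega_\alpha\,Cq_{C-1}$ for all $C\ge2$, and $W(C)\sim\omega_\alpha\,Cq_C$ as $C\to\infty$.*

### 3.5 Comparing RND to LRU and FIFO

Neither Theorem 3.4 nor the upper bound of Theorem 3.7 holds for LRU. Take $C+1$ equally popular objects, so that the IRM miss probability is $1/(C+1)$ for all three policies. On the cyclic sequence, LRU and FIFO started empty miss every request.

For Poisson traffic, cut time into slots of length $a=\log(2C+2)$. In slot $k$, request only object $k$ modulo $C+1$, at rate one. LRU misses in a slot whenever that slot and the $C$ preceding ones are nonempty. This has probability at least $1-(C+1)e^{-a}=1/2$. The miss ratio is therefore at least $1/(2a)$, which exceeds the IRM value by a factor of order $C/\log C$.

For Zipf popularity, LRU is better than RND under the IRM [7]. The ranking is reversed in the worst case.

**Proposition 3.11** (proof in Appendix C). *Let $W'(C)$ be the analogue of $W(C)$ for LRU or for FIFO, started empty. For every $\alpha>1$,*
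$$\liminf_{C\to\infty}\frac{W'(C)}{Cq_C}\ge\Big(\frac\alpha{\alpha-1}\Big)^\alpha>\omega_\alpha.$$

## 4. Numerical results: single cache

The table evaluates the prefactors of $Cq_C$ from their closed forms. The IRM prefactor of LRU is $\Gamma(1-1/\alpha)^\alpha/\alpha$ [9].

| $\alpha$ | LRU, IRM | RND, IRM | RND, worst case | LRU or FIFO, lower bound on worst case |
|---|---|---|---|---|
| 1.5 | 2.92 | 3.76 | 4.46 | 5.20 |
| 1.7 | 2.17 | 3.03 | 3.72 | 4.52 |
| 2 | 1.57 | 2.47 | 3.14 | 4.00 |

For the exponent $\alpha=1.7$ used in [7], the worst ordering of the requests raises the miss ratio of a large RND cache by about 23%.

## 5. In-network cache model

We use the In-Path Caching scheme of [7]. A request travels towards the repository until it finds the object, which is then copied into every cache where the request missed. Different caches use independent randomness.

### 5.1 Line and tree topologies

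**Corollary 5.1.** *Consider a line or a tree with arbitrary cache sizes and arbitrary exogenous requests of finite expected number. Let node $v$ use RND with size $C_v$, and let the other nodes use any policies driven by their own inputs. If $w_r$ is the expected number of requests for $r$ that reach $v$, then the expected number of misses at $v$ is at most $2M_{C_v}(w)+2C_vH_{C_v}$.*

*Proof.* The input of $v$ is determined by the exogenous requests and by the caches between the users and $v$. It is independent of the eviction draws at $v$, so Theorem 3.4 applies. ∎

The factor 2 can be reached even when user requests are independent. With $C+1$ objects, the misses of a FIFO cache of size $C$ form a cyclic sequence. A RND cache of size $C$ placed behind it has exactly twice the miss ratio predicted by (H). A second FIFO cache, with both caches started empty, has $C+1$ times that ratio. The equivalence of RND and FIFO under the IRM therefore does not extend to networks.

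### 5.2 Two caches in tandem

Let two RND caches of sizes $C_1$ and $C_2$ be in tandem, the first receiving IRM requests with popularity $q$. The stationary popularity at the second cache is
$$q_r(2)=\frac{q_r\,m_r(\pi_q)}{M_{C_1}(q)},$$
where $\pi_q$ is taken at size $C_1$ [7, Lemma 3.3]. Let $M^*(2)$ be the stationary probability that a request reaching the second cache misses there. Assumption (H) replaces $M^*(2)$ by $M_{C_2}(q(2))$.

**Theorem 5.2** (proof in Appendix D). *For all $C_1,C_2\ge1$ and every $q$ with finite support of size greater than $C_1$,*
$$\tfrac14\,M_{C_2}(q(2))\ \le\ M^*(2)\ \le\ 2\,M_{C_2}(q(2)).$$

The upper bound is attained for $C_1=C_2=1$ and two objects. We do not claim that $1/4$ is optimal.

## 6. Conclusion

For RND, the IRM formula gives a guarantee for all traffic that does not react to the evictions. The true long-run miss ratio is at most twice the predicted one, and at most the predicted one when requests are Poisson with varying rates. A RND cache can thus be dimensioned from request counts alone. No such guarantee, uniform in the cache size, holds for LRU or FIFO. This supports the proposal of [7] to place RND at the upper levels of a hierarchy, where the input has been filtered by other caches.

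In networks, our upper bound holds at any depth, but it is stated in terms of the true input popularity. The lower bound is proved only for two RND caches. Its optimal constant remains open, as does its extension to deeper networks or to a first cache running LRU.

## Appendix

### A. Proof of Proposition 3.9

The upper bound follows from (14) and (17). For the lower bound, let $\lambda(t)$ take the value $\lambda^x$ with probability $p_x>0$, and put $\Lambda=\max_x\sum_r\lambda^x_r$.

Fix an integer $k$ and a length $L$. A tilde on a vector means that its first $k$ entries are set to zero. Let $\delta_k=\max_x\sum_{r>k}\lambda_r^x$, which tends to zero as $k\to\infty$.

Condition on $\lambda$ and put $e(t)=K_{\lambda(t)}(\mu_t)$. By (5) and the Cauchy–Schwarz inequality, $\|\mu_t'\|^2\le\Lambda e(t)$. On a window $J=[s,s+L]$ we get
$$\|\mu_t-\mu_s\|^2\le L\Lambda\int_Je,\qquad t\in J.$$
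Then (7) gives
$$\int_JK_{\tilde\lambda(t)}(\mu_t-\mu_s)\,dt\le\delta_kL^2\Lambda\int_Je.$$
By Lemma 3.3 and Minkowski's inequality,
$$M_C\Big(\int_J\tilde\lambda\Big)\le\int_JK_{\tilde\lambda(t)}(\mu_s)\,dt\le\big(1+L\sqrt{\delta_k\Lambda}\big)^2\int_Je.$$

Let $\theta_J$ be the minimum over $x$ of the time spent at $\lambda^x$ during $J$, divided by $Lp_x$. Then $\int_J\tilde\lambda\ge L\theta_J\tilde q$, so the left side is at least $L\theta_JM_C(\tilde q)$. Summing over consecutive windows and using (15),
$$\liminf_T\frac{\mathbb EF_T}T\ge\frac{\mathbb E\theta_{[0,L]}}{(1+L\sqrt{\delta_k\Lambda})^2}\,M_C(\tilde q).\tag{18}$$

By Newton's inequalities, $G_{\tilde q}(j+1)/G_{\tilde q}(j)$ is nonincreasing in $j$. Also $G_q(j)=\sum_{i=0}^kG_{q-\tilde q}(i)\,G_{\tilde q}(j-i)$. Comparing term by term,
$$\frac{G_q(C+k+1)}{G_q(C+k)}\le\frac{G_{\tilde q}(C+1)}{G_{\tilde q}(C)}.$$
Hence $M_C(\tilde q)\ge\frac{C+1}{C+k+1}M_{C+k}(q)$, which is asymptotic to $\rho_\alpha Cq_C$ for fixed $k$.

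Divide (18) by $Cq_C$ and let $C\to\infty$, then $k\to\infty$, then $L\to\infty$. Since $0\le\theta_J\le1$, the ergodic theorem gives $\mathbb E\theta_{[0,L]}\to1$. ∎

### B. Proof of Proposition 3.10

Let $y=C/(C-1)$ and $Z_t=y^{F_t}$. Note that $1/C\le\log y\le1/(C-1)$. The function $\phi(x)=x(1-e^{-1/x})$ is increasing, and an integration by parts gives
$$\int_0^\infty\phi(x^{-\alpha})\,dx=\frac{\Gamma(1/\alpha)}{\alpha-1}=\omega_\alpha^{1/\alpha}.\tag{19}$$
The second expression for $\omega_\alpha$ follows from the reflection formula for $\Gamma$.

**Upper bound.** Fix a sequence with frequencies $q$, and let $\ell_t=\log\mathbb EZ_t$. Because $y(1-1/C)=1$, the process $Z_t\mathbf 1\{r\in S_t\}$ is a martingale between requests for $r$. If $p$ is the index of the previous request for $R_t$, it follows that
$$\mathbb EZ_t-\mathbb EZ_{t-1}=\frac{\mathbb E[Z_{t-1}\mathbf 1\{R_t\notin S_{t-1}\}]}{C-1}=\frac{\mathbb EZ_{t-1}-\mathbb EZ_p}{C-1}.$$
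Therefore
$$(C-1)(\ell_t-\ell_{t-1})\le1-e^{-(\ell_{t-1}-\ell_p)}.$$
At the first request for an object, the left side is at most 1.

Suppose that $r$ is requested $n_r$ times up to $T$. Its gaps $\ell_{t-1}-\ell_p$ are nonnegative and sum to at most $\ell_T$. By concavity,
$$(C-1)\ell_T\le\sum_{r:\,n_r>0}\Big[1+n_r\big(1-e^{-\ell_T/n_r}\big)\Big].$$
The vector $(n_r/T)$ tends to $q$ in $\ell^1$, so the number of distinct objects is $o(T)$. Let $\gamma=\limsup\ell_T/T$. If $\gamma>0$, we divide by $\ell_T$ and pass to the limit along a subsequence:
$$C-1\le\sum_r\phi(q_r/\gamma)\le\int_0^\infty\phi\Big(\frac{A}{\gamma x^\alpha}\Big)dx=\Big(\frac{A\omega_\alpha}\gamma\Big)^{1/\alpha}.$$
In all cases $\gamma\le\omega_\alpha q_{C-1}$. Jensen's inequality gives $\mathbb EF_T\le C\ell_T$, which proves the upper bound.

**A family of sequences.** Fix $\delta>0$ and an integer $I$, and let $b=\lceil\delta C\rceil$. For $1\le i\le I$, block $i$ consists of the objects $(i-1)b+1,\dots,ib$. Choose rates $0<\lambda_i\le q_{ib}$. The *base sequence* requests the objects of block $i$ in cyclic order, one every $1/(b\lambda_i)$ time units. Ties are broken arbitrarily.

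We complete it in two steps. First, each base request for $r$ is followed by immediate repetitions, so that the total rate of $r$ becomes $q_r$. Second, each $r>Ib$ is requested at the times $j/q_r$, $j\ge1$. The completed sequence has $t+o(t)$ requests by time $t$, and has frequencies $q$.

**Lower bound.** Fix $0<\kappa<\omega_\alpha$, and take $\gamma=\kappa q_C$ and $\lambda_i=q_{ib}$. By Proposition 3.6, it suffices to bound from below the misses per unit time on the base sequence. As $C\to\infty$,
$$\frac bC\sum_{i\le I}\phi(\lambda_i/\gamma)\to\delta\sum_{i\le I}\phi\Big(\frac1{\kappa(i\delta)^\alpha}\Big).\tag{20}$$
By (19), this is a Riemann sum for $(\omega_\alpha/\kappa)^{1/\alpha}>1$. Choose $\delta$, $I$ and $\varepsilon>0$ so that it exceeds $1+2\varepsilon$.

Let $t_0=1/\lambda_I$, and consider a window of length $Lt_0$ with $L>2$ fixed. It contains $O(C)$ base requests. Condition on the state at its start, and restart the clock and the miss count there. Let $t_n$ be the time of its $n$-th request. Let $p_n(j)$ be the index of the last request for $j$ among the first $n$, when there is one.

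If $t_n>t_0$, the $k$-th most recently requested object of block $i$ has age at most $k/(b\lambda_i)$. For large $C$, this gives
$$\sum_je^{-\gamma(t_n-t_{p_n(j)})}\ge\sum_{i\le I}\big(b\,\phi(\lambda_i/\gamma)-1\big)\ge(1+\varepsilon)C.\tag{21}$$

We claim that, with probability $1-o(1)$ uniformly in the starting state,
$$\sum_jZ_{p_n(j)}\le(1+\varepsilon)CZ_n\quad\text{for every $n$ in the window.}\tag{22}$$
Fix $n$ and define, for $s\le n$,
$$Y_s=\sum_{j:\,p_n(j)\le s}\big(Z_s\mathbf 1\{j\in S_s\}-Z_{p_n(j)}\big).$$
This process changes only at misses. Suppose that the $k$-th miss occurs at step $s$, and let $B=\{j\in S_{s-1}:p_n(j)<s\}$. The increment is
$$y^k\big(|B|/C-\mathbf 1\{\text{the evicted object is in }B\}\big).$$
Given the earlier eviction draws, it is centred and lies in an interval of length $y^k$.

Index the process by the number of misses, with zero increments after step $n$. Since $\sum_{i\le k}y^{2i}\le Cy^{2k}$, the Azuma–Hoeffding inequality shows that its $k$-th value is below $-\varepsilon Cy^k$ with probability at most $e^{-2\varepsilon^2C}$. Take a union bound over the $O(C^2)$ pairs $(k,n)$. As $Y_n\le CZ_n-\sum_jZ_{p_n(j)}$, claim (22) follows.

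On the event (22), we show by induction that $Z_n\ge e^{\gamma(t_n-t_0)}$. This is clear when $t_n\le t_0$. Otherwise, remove the term $j=R_n$ from (21) and (22) to get
$$\big((1+\varepsilon)C-1\big)Z_n\ge\sum_{j\ne R_n}Z_{p_n(j)}\ge\big((1+\varepsilon)C-1\big)e^{\gamma(t_n-t_0)}.$$

The last request of the window has $t_n\ge(L-1)t_0$. With probability $1-o(1)$, the window therefore contains at least $(C-1)\gamma(L-2)t_0$ misses. Summing over windows,
$$W(C)\ge(1-o(1))(1-2/L)\,\kappa\,Cq_C.$$
Let $C\to\infty$, then $L\to\infty$ and $\kappa\uparrow\omega_\alpha$. ∎

### C. Proof of Proposition 3.11

Fix $0<\kappa<(\alpha/(\alpha-1))^\alpha$. Use the sequences of Appendix B with $\gamma=\kappa q_C$ and $\lambda_i=\min(q_{ib},\gamma)$. We have $\int_0^\infty\min(x^{-\alpha},1)\,dx=\alpha/(\alpha-1)$. As in (20), we can choose $\delta$ and $I$ so that, for large $C$,
$$\sum_{i\le I}(b\lambda_i/\gamma-1)\ge C.$$

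Two base requests for the same object are at least $1/\gamma$ apart. By the last inequality, the open interval of length $1/\gamma$ after the first one contains base requests for at least $C$ distinct other objects.

Under LRU, every base request of the completed sequence is therefore a miss. The same holds under FIFO by induction, because those $C$ intervening requests are themselves misses. The miss ratio is at least $b\sum_i\lambda_i\ge\kappa Cq_C$.

Finally, $\omega_\alpha^{1/\alpha}=\Gamma(1+1/\alpha)\,\alpha/(\alpha-1)$ and $\Gamma(1+1/\alpha)<1$, which gives the strict inequality. ∎

### D. Proof of Theorem 5.2

Write $n=C_1$. At a miss of the first cache, let $S$ be its state just before the request, $R$ the requested object, and $U=S\cup\{R\}$. The successive pairs $X=(U,R)$ form a finite irreducible Markov chain. One step removes a uniform element of $U\setminus\{R\}$ from $U$, and then draws the next missed object outside the remaining set, proportionally to $q$.

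In the stationary regime, $(S,R)$ has probability proportional to $\pi_q(S)q_R$. Thus $\mathbb P(U)$ is proportional to $\prod_{j\in U}q_j$, and $R$ is uniform in $U$ given $U$. The law of $R$ is $q(2)$.

The upper bound is (11). By Theorem 3.8(i), the lower bound follows from
$$\operatorname{Var}\big(\mathbb E[h\mid R]\big)\le4\,\mathcal E(h)\qquad\text{for every real }h(U,R).\tag{23}$$
Below, norms and inner products are those of $L^2$ under the stationary law.

**Two properties of $U$.** The generating polynomial of $U$ is proportional to the elementary symmetric polynomial of degree $n+1$ in the variables $q_jz_j$. It is homogeneous and real stable, hence strongly log-concave. Its logarithm has a negative semidefinite Hessian at $(1,\dots,1)$, which means that, for any real $g$,
$$\operatorname{Var}\Big(\sum_{j\in U}g(j)\Big)\le\sum_j\mathbb P(j\in U)\,g(j)^2=(n+1)\,\mathbb E\,g(R)^2.\tag{24}$$

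We also use [1, Theorem 1.1]. For a strongly log-concave law on sets of size $n+1$, consider the walk that drops a uniform element and then completes the set proportionally to its probability. This walk has spectral gap at least $1/(n+1)$. For a centred function $u$ of $U$, this reads
$$\|u\|^2\le(n+1)\,\big\|u-\mathbb E[u\mid S]\big\|^2.\tag{25}$$

**The Dirichlet form.** Let $h$ be centred, and set
$$u=\mathbb E[h\mid U],\qquad s=\mathbb E[h\mid S],\qquad \xi=h-u,\qquad\eta=u-s.$$
The description of the chain gives
$$\mathbb E[h(X_1)\mid X_0]=\frac{(n+1)\mathbb E[s\mid U]-s}{n}.$$
Hence
$$\mathcal E(h)=\|h\|^2-\langle u,s\rangle+\tfrac1n\langle\xi,s\rangle.$$
We have $\langle\xi,u\rangle=0$ and $\|s\|^2=\langle h,s\rangle$. These give $\langle\xi,s\rangle=-\langle\xi,\eta\rangle$ and $\|\eta\|^2=\|u\|^2-\langle u,s\rangle+\langle\xi,s\rangle$. Substituting,
$$\mathcal E(h)=\|\xi\|^2+\|\eta\|^2+\big(1-\tfrac1n\big)\langle\xi,\eta\rangle\ \ge\ \tfrac12\big(\|\xi\|^2+\|\eta\|^2\big)\ \ge\ \tfrac14\big(\|\xi\|+\|\eta\|\big)^2.\tag{26}$$

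**Proof of (23).** Let $g=\mathbb E[h\mid R]$, which is centred. By (24),
$$\big\|\mathbb E[g\mid U]\big\|\le\frac{\|g\|}{\sqrt{n+1}}.$$
Since $s$ is a function of $S$, inequality (25) gives $\|u\|\le\sqrt{n+1}\,\|\eta\|$. Therefore
$$\|g\|^2=\langle g,h\rangle=\langle g,\xi\rangle+\big\langle\mathbb E[g\mid U],u\big\rangle\le\|g\|\big(\|\xi\|+\|\eta\|\big).$$
Together with (26), this proves (23). ∎
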